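# Exact Maximum Likelihood Blind Deconvolution from Additional Autocorrelations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two coprime signals of total length $N$ can be recovered from their convolution and autocorrelations by a semidefinite program (SDP), whose least-squares version is stable under noise. We ask whether such a program can return the maximum likelihood (ML) estimate itself. For equal lengths the known program almost never does: for every signal and every level of white noise, its solutions have rank at least two outside an exponentially small event. We repair this by adding the integrated determinant of the spectral matrix to the objective, which remains convex. For every coprime pair we determine, within a factor of four, the noise norm up to which the corrected SDP returns exactly the ML estimate. For white noise the threshold is a signal-to-noise ratio (SNR) of order $\log N$. An SNR of $C\log N$ suffices for all compressible pairs with a well-conditioned Sylvester matrix, while for equal lengths an SNR of $o(\log N)$ suffices for no signal.

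## I. Introduction

Recovering two finite signals from their auto- and cross-correlations is the core of blind channel identification from second-order statistics [1], and of vectorial and polarimetric phase retrieval [2], [3]. Its ambiguities are completely classified [4]. Jaganathan and Hassibi [5] lifted the problem to an SDP, which recovers coprime pairs from exact data [5], [6]. Walk and Hassibi [7] proved that the least-squares version, the *denoised SDP*, is stable over the reals. Both results use a dual certificate built from a Sylvester matrix.

Stability only says that the solution is close to a matrix of rank one. The statistical benchmark is the best fit that actually has rank one, which under white Gaussian noise is the ML estimate. Finding it is a nonconvex problem. In [3] it is approached numerically by local descent, and the exact penalty of [8] is itself nonconvex.

The closest theoretical result is the local stability theorem of Cifuentes, Agarwal, Parrilo and Thomas [9]. It shows that the Lagrangian relaxation of the nearest point problem for a quadratic variety is tight near regular points. Applied to our data, it gives an SDP with a matrix of size $4N-3$ that is tight for noise of sufficiently small Euclidean norm. Tightness under much larger random noise is known for other models, such as phase synchronization [10], [11] and multireference alignment [12]. We know of no such result for correlation data.

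In this work we keep the $N\times N$ lifting and change one term of the objective. The Sylvester certificate turns out to be the gradient of a quadratic form that vanishes on rank-one matrices, and adding this form to the least-squares objective preserves convexity. We first show that a correction is needed (Theorem 1). We then determine the worst-case tightness radius of the corrected program (Theorem 2) and the order of its white-noise threshold (Theorems 3 and 4). At that threshold the noise exceeds the worst-case radius by a factor of order $\sqrt{N/\log N}$. We work over $\mathbb C$, and the sufficient conditions also hold over $\mathbb R$.

### A. Notation

Let $N_1,N_2\ge2$ and $N=N_1+N_2$. We identify $\mathbf y=[\mathbf y_1,\mathbf y_2]\in\mathbb C^N$ with the function $y=(y_1,y_2)^T$ on the unit circle, where $y_i(z)=\sum_{k=0}^{N_i-1}y_{i,k}z^k$. The orthogonal projection onto these functions is $P$. Thus $\mathbf y\mathbf y^*$ is an $N\times N$ matrix, whereas $yy^*$ is a $2\times2$ matrix function.

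The symbol $\int$ denotes the mean over the circle. We put $\langle y,x\rangle=\int x^*y$, and $\langle F,G\rangle=\int\operatorname{tr}(FG)$ for Hermitian matrix functions. We write $|\cdot|$ for the pointwise Euclidean or Frobenius norm, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and supremum norms on the circle, and $\|\cdot\|_1$ for the sum of the moduli of all Fourier coefficients of all entries. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$. Rotations are written $f^\theta(z)=f(e^{-i\theta}z)$.

## II. Blind Deconvolution from Noisy Correlations via SDP

Let $\mathcal H$ be the real space of Hermitian $2\times2$ matrix functions whose $(i,j)$ entry has frequencies in $[1-N_j,N_i-1]$. Its dimension is $4N-4$. The measurement map of [7] is the linear map from Hermitian $N\times N$ matrices onto $\mathcal H$ given by
$$\mathcal A(\mathbf y\mathbf y^*)=yy^*.$$
The Fourier coefficients of $yy^*$ are the auto- and cross-correlations. A conjugate time reversal of $\mathbf y_2$ turns the cross-correlation into a convolution. For any bounded Hermitian matrix function $F$ we set $(\mathcal A^*F)\mathbf y=P(Fy)$. Then $\|\mathcal A^*F\|_{\rm op}\le\|F\|_\infty$.

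For the ground truth $\mathbf x$ we observe
$$B=\Gamma+E,\qquad \Gamma=xx^*,\qquad E\in\mathcal H.$$
A noise component orthogonal to $\mathcal H$ would only add a constant to the objectives below. The noise is *white* if $E=s\sum_\alpha g_\alpha e_\alpha$, with $s>0$, independent real standard Gaussians $g_\alpha$ and an orthonormal basis $(e_\alpha)$ of $\mathcal H$. We choose a basis with at most two nonzero coefficients per element, so that $\|e_\alpha\|_1\le\sqrt2$. Put
$$\varepsilon^2=\mathbb E\|E\|^2=(4N-4)s^2,\qquad \mathrm{SNR}=\|\Gamma\|^2/\varepsilon^2.$$
The ML problem and the denoised SDP are, respectively,
$$\min_{\mathbf y\in\mathbb C^N}\|yy^*-B\|^2,\tag{1}$$
$$\min_{\mathbf X\succeq0}\|\mathcal A(\mathbf X)-B\|^2.\tag{2}$$

The Sylvester map $S_x:\mathbb C^N\to\mathbb C^{N-1}$ is $S_xy=x_2y_1-x_1y_2$. We call $x$ *coprime* if $x_1$ and $x_2$ have no common zero in $\mathbb C\cup\{\infty\}$, where a vanishing last coefficient counts as a zero at $\infty$. In this case $S_x$ is onto and has kernel $\mathbb C\mathbf x$. Hence the certificate $\mathbf W=S_x^*S_x$ of [5]–[7] has $\lambda_2(\mathbf W)>0$.

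With $\operatorname{adj}G=(\operatorname{tr}G)I-G$, Lagrange's identity $|S_xy|^2=|x|^2|y|^2-|x^*y|^2$ gives
$$|S_xy|^2=y^*(\operatorname{adj}\Gamma)y,\qquad \mathbf W=\mathcal A^*(\operatorname{adj}\Gamma),\tag{3}$$
$$\tfrac12\|xy^*+yx^*\|^2=\|S_xy\|^2+2\|\operatorname{Re}x^*y\|^2.\tag{4}$$

### A. The Denoised SDP Is Not Tight

When $N_1=N_2=n$ we use the polynomial $\ell(z)=\frac1n\sum_{k=0}^{n-1}z^k$. It satisfies $|\ell|\le1$ and $\int|\ell|^2=1/n$, and $|\ell|\ge2/\pi$ on the arc $|\arg z|\le\pi/n$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $N_1=N_2$, let $\mathbf x$ be arbitrary, and let $E$ be white with any $s>0$. With probability at least $1-Ce^{-cN}$, every solution $\hat{\mathbf X}$ of (2) satisfies*
$$\min_{\mathbf y}\|\mathcal A(\hat{\mathbf X})-yy^*\|\ge c\,\varepsilon.$$
*In particular, every solution then has rank at least two.*

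*Proof.* We have $\mathcal A(\hat{\mathbf X})=\Pi B$, where $\Pi$ projects onto the convex cone $\mathcal K=\{\mathcal A(\mathbf X):\mathbf X\succeq0\}$. This cone is closed because $\operatorname{tr}\mathbf X=\int\operatorname{tr}\mathcal A(\mathbf X)$. Let $\varphi(B)=\|\lambda_1(\Pi B)\|$, with the eigenvalue taken pointwise. By Weyl's inequality, $\varphi$ is $1$-Lipschitz and is a lower bound for the distance in the theorem.

Put $G=\Pi B$ and $\omega=G-B$. Then $\langle\omega,G\rangle=0$, $\langle\omega,\cdot\rangle\ge0$ on $\mathcal K$, and $\|\omega\|\le\|E\|$. Let $\theta$ be uniform and independent of $E$, and set
$$h=Ms\sqrt n\,|\ell^\theta|^2,\qquad M=121,\qquad G'=\Pi(B+hI),\qquad D=G'-G-hI.$$
Since $G+hI\in\mathcal K$, optimality of $G'$ gives $\|D+\omega\|\le\|\omega\|$. Therefore
$$\|D\|^2\le-2\langle\omega,D\rangle\le2\langle\omega,hI\rangle.$$
Averaging first over $\theta$ yields
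$$\mathbb E\|D\|^2\le\frac{2Ms}{\sqrt n}\,\mathbb E\langle\omega,I\rangle\le8Ms^2.$$
So $\|D\|\le44s$ with probability at least $1/2$.

Let $J_\theta$ be the arc of measure $1/n$ centered at $e^{i\theta}$. Since $h\le\lambda_1(G')+|D|$ pointwise, on this event
$$\|\lambda_1(G')\|_{L^2(J_\theta)}\ge(4M/\pi^2-44)s\ge s.$$
The shift satisfies $\|hI\|^2\le2M^2s^2$. Applying (15) of Appendix C for each $\theta$ and averaging, we find that $\|\lambda_1(G)\|_{L^2(J_\theta)}\ge s$ with probability at least $p=\frac14e^{-2M^2}$. Consequently
$$\mathbb E\varphi(B)^2=n\,\mathbb E\|\lambda_1(G)\|_{L^2(J_\theta)}^2\ge pns^2.$$
By (16), $(\mathbb E\varphi)^2\ge(pn-1)s^2$, and then $\varphi\ge\frac12s\sqrt{pn}$ outside an event of probability $Ce^{-cN}$. ∎

### B. The Corrected SDP

The derivative of $\det G$ is $\operatorname{adj}G$. By (3), $\mathbf W$ is therefore the gradient of $\int\det\mathcal A(\mathbf X)$ at $\mathbf x\mathbf x^*$. This suggests the program
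$$\min_{\mathbf X\succeq0}\ \Phi_B(\mathbf X),\qquad \Phi_B(\mathbf X)=\|\mathcal A(\mathbf X)-B\|^2+2\int\det\mathcal A(\mathbf X).\tag{5}$$
Hermitian $2\times2$ matrices satisfy $|G|^2+2\det G=(\operatorname{tr}G)^2$. Thus
$$\Phi_B(\mathbf X)=\|\operatorname{tr}\mathcal A(\mathbf X)\|^2-2\langle B,\mathcal A(\mathbf X)\rangle+\|B\|^2$$
is a convex quadratic, and (5) is an SDP without tuning parameters. At a single frequency, replacing $|G|^2$ by $(\operatorname{tr}G)^2$ is the known convex envelope construction for a rank constraint [13].

On matrices $\mathbf y\mathbf y^*$ the objective agrees with that of (1). We call (5) *tight* if it has a unique solution and this solution has the form $\hat{\mathbf x}\hat{\mathbf x}^*$. Then $\hat{\mathbf x}$ is the global ML estimate, and it is unique up to a phase.

**Lemma 1.** *For a real trigonometric polynomial $t$ let $\mathbf Z=\mathcal A^*(tI-B)$. Then*
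$$\Phi_B(\mathbf X)=\|\operatorname{tr}\mathcal A(\mathbf X)-t\|^2+2\operatorname{tr}(\mathbf Z\mathbf X)+\|B\|^2-\|t\|^2.\tag{6}$$
*A matrix $\mathbf X\succeq0$ solves (5) if and only if $\mathbf Z\succeq0$ and $\operatorname{tr}(\mathbf Z\mathbf X)=0$ for $t=\operatorname{tr}\mathcal A(\mathbf X)$. If $t=|\hat x|^2$ gives $\mathbf Z\succeq0$ with kernel $\mathbb C\hat{\mathbf x}$, then (5) is tight with solution $\hat{\mathbf x}\hat{\mathbf x}^*$.*

*Proof.* Expanding the square gives (6). The second claim is the first-order condition, since the gradient at $\mathbf X$ is $2\mathbf Z$. In the last case, (6) forces every solution to be a multiple of $\hat{\mathbf x}\hat{\mathbf x}^*$ with $\operatorname{tr}\mathcal A(\mathbf X)=|\hat x|^2$. ∎

*Remark.* Solutions exist because $\|\operatorname{tr}\mathcal A(\mathbf X)\|\ge\operatorname{tr}\mathbf X$. The added term in (5) is nonnegative, so at any noise level they satisfy $\|\mathcal A(\hat{\mathbf X})-B\|\le\|E\|$. The stability proof in [7] uses only this inequality and $\hat{\mathbf X}\succeq0$, so it applies to (5) as well.

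## III. Tightness Analysis for Arbitrary Noise

### A. Certificates on the Normal Space

Let $\nu$ be a real trigonometric polynomial of degree at most $N-2$. Let $T_\nu$ be the Toeplitz matrix of the form $\int\nu|f|^2$ on $\mathbb C^{N-1}$. For $G\in\mathcal H$, let $\mathcal N_G\nu$ be the orthogonal projection of $\nu\operatorname{adj}G$ onto $\mathcal H$, and define
$$\kappa(G)=\min\{\|\mathcal N_G\nu\|:\ \|T_\nu\|_{\rm op}=1\}.$$
By (3),
$$\mathcal A^*\mathcal N_\Gamma\nu=S_x^*T_\nu S_x.\tag{7}$$

**Lemma 2.**

1. *$\kappa(\Gamma)>0$ if and only if $x$ is coprime. In that case*
$$\lambda_2(\mathbf W)/\sqrt N\le\kappa(\Gamma)\le2\|x\|_\infty^2/\sqrt N.\tag{8}$$
2. *If $x$ is coprime and $R\in\mathcal H$ satisfies $(\mathcal A^*R)\mathbf x=0$, then $R=\mathcal N_\Gamma\nu$ for some $\nu$.*
3. *$|\kappa(G)-\kappa(G')|\le\sqrt2\|G-G'\|$ for all $G,G'\in\mathcal H$.*

*Proof.* 1) For unit $\mathbf y$ we have $\|yy^*\|\le\|y\|_\infty\le\sqrt N$, so $\|\mathcal A^*R\|_{\rm op}\le\sqrt N\|R\|$. If $S_x$ is onto, then $\|S_x^*T_\nu S_x\|_{\rm op}\ge\lambda_2(\mathbf W)\|T_\nu\|_{\rm op}$. With (7) this gives the lower bound. For the upper bound take $\nu=\frac1{N-1}\sum_{|k|\le N-2}z^k$, which has $\|T_\nu\|_{\rm op}=1$ and $\|\nu\|\le2/\sqrt N$.

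If $x$ is not coprime, all polynomials $z^{N-2}|S_xy|^2$, of formal degree $2N-4$, have a common zero in $\mathbb C\cup\{\infty\}$. Hence some $\nu\ne0$ is orthogonal to all $|S_xy|^2$. Since $\mathcal A^*$ is injective on $\mathcal H$, (7) gives $\mathcal N_\Gamma\nu=0$.

2) The condition says that $R$ is orthogonal to all $xy^*+yx^*$. By (4), the map $y\mapsto xy^*+yx^*$ has kernel $i\mathbb Rx$. The admissible $R$ thus form a space of dimension $(4N-4)-(2N-1)=2N-3$. The polynomials $\nu$ form a space of the same dimension, which $\mathcal N_\Gamma$ maps injectively into the former by (7) and part 1.

3) For $D,F\in\mathcal H$,
$$\langle\mathcal N_D\nu,F\rangle=\int\nu\,\big(D_{22}F_{11}+D_{11}F_{22}-D_{12}\overline{F_{12}}-D_{21}\overline{F_{21}}\big).$$
We have $|\int\nu f\bar g|\le\|T_\nu\|_{\rm op}\|f\|\|g\|$ whenever the frequencies of $f$ and $g$ lie in one interval of $N-1$ integers. This covers the last two terms. For the first two, say with $N_1\le N_2$, split the $(2,2)$ entry into its negative and nonnegative frequencies, at the cost of a factor $\sqrt2$. Hence $\|\mathcal N_D\nu\|\le\sqrt2\|T_\nu\|_{\rm op}\|D\|$. Now take $D=G-G'$. ∎

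### B. The Tightness Radius

Let $r(x)$ be the supremum of all $r$ such that (5) is tight whenever $\|E\|<r$.

**Theorem 2.** *For every coprime $x$ and all lengths $N_1,N_2$,*
$$\tfrac14\kappa(\Gamma)\le r(x)\le\kappa(\Gamma).$$
*In particular, (5) returns the ML estimate whenever $\|E\|\le\lambda_2(\mathbf W)/(4\sqrt N)$.*

*Proof.* Write $\kappa=\kappa(\Gamma)$ and let $\|E\|\le\kappa/4$. As in [9], we bound the multiplier at a global minimizer $\hat x$ of (1). Put $\hat\Gamma=\hat x\hat x^*$ and $R=\hat\Gamma-B$. Then $\|R\|\le\kappa/4$ and $\|\hat\Gamma-\Gamma\|\le\kappa/2$. Lemma 2 gives
$$\kappa(\hat\Gamma)\ge(1-1/\sqrt2)\kappa>\|R\|,$$
so $\hat x$ is coprime. Stationarity gives $(\mathcal A^*R)\hat{\mathbf x}=0$. Hence $R=\mathcal N_{\hat\Gamma}\nu$, and $\|T_\nu\|_{\rm op}\le\|R\|/\kappa(\hat\Gamma)<1$. By (3) and (7),
$$\mathcal A^*(|\hat x|^2I-B)=\mathcal A^*(\operatorname{adj}\hat\Gamma+R)=S_{\hat x}^*(I+T_\nu)S_{\hat x}.$$
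This matrix is positive semidefinite with kernel $\mathbb C\hat{\mathbf x}$, and Lemma 1 gives tightness.

For the upper bound we use the following theorem of Federer [14, Thm. 4.8(6)]. Let $\mathcal V$ be a closed subset of a Euclidean space, let $\Gamma\in\mathcal V$, and let $\tau_0$ be the supremum of those $\tau$ for which $\Gamma$ is the unique point of $\mathcal V$ nearest to $\Gamma+\tau v$. If $0<\tau_0<\infty$, then $\Gamma+\tau_0v$ is not interior to the set of points having a unique nearest point.

Take $\mathcal V=\{yy^*:\mathbf y\in\mathbb C^N\}$. Choose $\nu$ attaining $\kappa$, with its sign such that $\lambda_1(T_\nu)=-1$. For $B_\tau=\Gamma-\tau\mathcal N_\Gamma\nu$ we have
$$\mathcal A^*(|x|^2I-B_\tau)=S_x^*(I+\tau T_\nu)S_x.\tag{9}$$
By Lemma 1, $\Gamma$ is the unique nearest point to $B_\tau$ for $0\le\tau<1$.

Suppose that $r(x)>\kappa$. Nearest points are unique throughout the open ball of radius $r(x)$ around $\Gamma$. By Federer's theorem, $\Gamma$ is therefore still the nearest point to $B_\tau$ for $1<\tau<r(x)/\kappa$. For such $\tau$, tightness and Lemma 1 force (9) to be positive semidefinite. This is impossible, because $S_x$ is onto and $I+\tau T_\nu$ has a negative eigenvalue. ∎

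## IV. Gaussian Case

For $0<\lambda\le1\le A$ and $k\in\mathbb N$, let $\mathcal C(A,k,\lambda)$ be the class of all pairs, of any lengths, such that
$$\|x\|=1,\qquad\|x\|_1\le A,\qquad\lambda_2(\mathbf W)\ge\lambda,$$
and the entries of $\mathbf x$ other than the $k$ largest have $\ell^1$ norm at most $\lambda/(36A)$. The positions of the large entries are arbitrary. By (8), the radius $r(x)$ has order $N^{-1/2}$ on this class. Theorem 2 alone would therefore require an SNR of order $N$.

*Remark.* The two conditions on $\ell^1$ norms hold, for suitable $A$ and $k$, on every bounded subset of $\ell^p$ with $p<1$. The spectral condition holds, for example, if $x_1$ has no zero in the closed disc, $x_2$ has $N_2-1$ zeros in the open disc, and $|x_1|,|x_2|\ge\delta$ on the circle. Indeed, if the last coefficient of $y_2$ vanishes, the two terms of $S_xy/(x_1x_2)=y_1/x_1-y_2/x_2$ are orthogonal. This gives $\lambda_2(\mathbf W)\ge\delta^4/A^2$ for all lengths.

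### A. Local Stability in $\ell^1$

For $x\in\mathcal C(A,k,\lambda)$ consider the real-linear map on $\mathbb C^N$
$$Hy=P\big[(xy^*+yx^*)x\big]+ix\operatorname{Im}\langle y,x\rangle.$$
Its last term fixes the global phase. The map is symmetric for $\operatorname{Re}\langle\cdot,\cdot\rangle$, and (4) gives
$$\operatorname{Re}\langle Hy,y\rangle=\|S_xy\|^2+2\|\operatorname{Re}x^*y\|^2+(\operatorname{Im}\langle y,x\rangle)^2\ge\lambda\|y\|^2.\tag{10}$$

**Lemma 3.** *There is $K=K(A,k,\lambda)\ge1$ such that $\|H^{-1}y\|_1\le K\|y\|_1$ for all $y$.*

The proof is in Appendix A.

### B. Tightness above a Logarithmic SNR

**Theorem 3.** *Let $x\in\mathcal C(A,k,\lambda)$ and let $E$ be white. Then (5) is tight with probability at least*
$$1-CN\exp(-c\,\mathrm{SNR}),$$
*where $c,C>0$ depend only on $A,k,\lambda$.*

As in [10], [11], the main task is a supremum norm bound for a critical point. We obtain it from a truncated power series in the noise.

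*Proof.* We look for a small zero of
$$\Psi(y)=P\big[((x+y)(x+y)^*-B)(x+y)\big]+ix\operatorname{Im}\langle y,x\rangle=Hy+P\mathcal R(y),$$
where
$$\mathcal R(y)=-E(x+y)+xy^*y+yx^*y+yy^*x+yy^*y.$$

*Step 1: the series.* Set $w_0=x$ and, for $m\ge1$,
$$Hw_m=P\Big[Ew_{m-1}-\sum_{\substack{i+j+l=m\\0\le i,j,l<m}}w_iw_j^*w_l\Big].$$
The norm $\|\cdot\|_1$ is submultiplicative, and $P$ does not increase it. By Lemma 3, $w_m$ is the value at $(E,\dots,E)$ of a real $m$-linear map of $\ell^1$ norm at most $c_m$. Here $c_0=A$ and $c_m=K(c_{m-1}+\sum c_ic_jc_l)$, with the same range of summation.

Let $D=32K^2A^2$. The partial sums $\sigma_m=\sum_{j=1}^mc_jD^{-j}$ satisfy
$$\sigma_{m+1}\le K\big(D^{-1}(A+\sigma_m)+3A\sigma_m^2+\sigma_m^3\big).$$
Induction gives $\sigma_m\le1/(8KA)$. Hence $c_m\le D^m$ for $m\ge1$.

*Step 2: moments.* For fixed $z$ on the circle,
$$w_m(z)=s^m\sum_{\alpha_1,\dots,\alpha_m}v_{\alpha_1\dots\alpha_m}\,g_{\alpha_1}\cdots g_{\alpha_m},\qquad|v_{\alpha_1\dots\alpha_m}|\le(\sqrt2D)^m.$$
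Every monomial in the $g_\alpha$ has nonnegative expectation. Expanding the $2p$th power for an integer $p\ge1$ therefore gives
$$\mathbb E|w_m(z)|^{2p}\le(\sqrt2Ds)^{2pm}\,\mathbb E\Big(\sum_\alpha g_\alpha\Big)^{2pm}\le(4D^2\varepsilon^2pm)^{pm}.$$
Put
$$\beta=\frac{\lambda}{40A},\qquad L=\Big\lfloor\frac{\beta^2}{32eD^2\varepsilon^2}\Big\rfloor.$$
Since $\|\Gamma\|\le A$, the number $L+1$ is at least a constant times the SNR. We may thus assume
$$A\,10^{-L}\le\lambda\beta/(2\sqrt N),\tag{11}$$
because otherwise the claim is vacuous for suitable $c,C$.

For $1\le m\le L$ choose $p=\lceil L/m\rceil$, so that $L\le pm\le2L$. Markov's inequality gives
$$\mathbb P\big(|w_m(z)|>(\beta/2)^m\big)\le e^{-L}.$$
The bound for $m=1$ also holds for $E(z)$. By Bernstein's inequality, the supremum of each of these polynomials is at most twice its maximum over $7N$ equally spaced points. With probability at least $1-7N(L+1)e^{-L}$ we therefore have
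$$\|E\|_\infty\le\beta,\qquad\|w_m\|_\infty\le\beta^m\quad(1\le m\le L).\tag{12}$$
It remains to deduce tightness from (12).

*Step 3: an exact zero.* Let $u=\sum_{m=1}^Lw_m$, so that $\|u\|_\infty\le2\beta$. All terms of degree at most $L$ cancel in $\Psi(u)$, and each remaining product contains $w_0$ at most once. Hence
$$\|\Psi(u)\|\le\beta^{L+1}+A\sum_{m>L}(m+1)^2\beta^m\le A\,10^{-L}.$$
On the set $\|y\|_\infty\le3\beta$, the map $\mathcal R$ is Lipschitz in $L^2$ with constant
$$\beta+18A\beta+27\beta^2\le\lambda/2.$$
On the ball $\|v\|\le\beta/\sqrt N$ we have $\|v\|_\infty\le\beta$. By (10) and (11), the map $v\mapsto v-H^{-1}\Psi(u+v)$ is a contraction of this ball into itself. So $\Psi(y)=0$ for some $y$ with $\|y\|_\infty\le3\beta$.

*Step 4: the certificate.* Let $\hat x=x+y$ and $\mathbf Z=\mathcal A^*(|\hat x|^2I-B)$. We have
$$0=\operatorname{Im}\langle\Psi(y),\hat x\rangle=\operatorname{Im}\langle y,x\rangle\cdot\operatorname{Re}\langle x,\hat x\rangle,$$
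and the last factor is positive. The phase term in $\Psi$ thus vanishes, which leaves $\mathbf Z\hat{\mathbf x}=0$. By (3),
$$\|\mathbf Z-\mathbf W\|_{\rm op}\le\big\||\hat x|^2-|x|^2\big\|_\infty+\|E\|_\infty\le6A\beta+9\beta^2+\beta<\lambda.$$
Hence $\lambda_2(\mathbf Z)>0$, so zero is a simple eigenvalue of $\mathbf Z$ and is the smallest one. Lemma 1 completes the proof. ∎

*Remark.* The proof uses no property of the basis other than $\|e_\alpha\|_1\le\sqrt2$, so it also covers real white noise. For real data the unique solution is invariant under conjugation and is therefore real.

### C. Failure below a Logarithmic SNR

The obstruction is a local noise pattern, which we describe on the real line. Let
$$\gamma(u)=\frac{\sin\pi u}{u(u^2-1)},\qquad a=\gamma\begin{pmatrix}u^2-1\\0\end{pmatrix},\qquad b=\gamma\begin{pmatrix}u+i\\4u^2-1\end{pmatrix},$$
$$\Lambda(Y)=\sum_\pm\Big(|Y_2(\pm\tfrac12)|^2+|3Y_1(\pm1)-(i\pm1)Y_2(\pm1)|^2\Big).$$
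Then $\Lambda(a)=\Lambda(b)=0$. By partial fractions, the functions $\gamma q$ with $\deg q\le2$ form the span of $\operatorname{sinc}(u-j)$ for $j=-1,0,1$, where $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$.

**Lemma 4.** *No continuous $Y:\mathbb R\to\mathbb C^2$ with spectrum in $[-\pi,\pi]$ satisfies both $|Y|^2=|a|^2+|b|^2$ and $\Lambda(Y)=0$.*

The proof is in Appendix B.

**Theorem 4.** *Let $N_1=N_2=n\to\infty$. Consider any sequence of signals, observed in white noise with $\mathrm{SNR}=o(\log N)$. Then the probability that (5) has a solution of rank at most one tends to zero.*

*Proof.* By homogeneity we may assume $\mathbb E\|B\|^2=\|\Gamma\|^2+\varepsilon^2=1$. Then $1/(ns^2)\le8(1+\mathrm{SNR})$. We can therefore choose $M=M_n\to\infty$ with $M^2/(ns^2)=o(\log n)$.

*Step 1: the pattern.* For a polynomial $y$ of degree less than $n$ put
$$\tilde y(u)=e^{-\pi i(n-1)u/n}\,y(e^{2\pi iu/n}).$$
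This function has spectrum in $[-\pi,\pi]$. Define $\mathbf a_n\in\mathbb C^N$ by $\tilde a_n(u)=\sum_{|j|\le1}a(j)\tilde\ell(u-j)$, and define $\mathbf b_n$ in the same way. Since $\tilde\ell\to\operatorname{sinc}$, we have $\tilde a_n\to a$ and $\tilde b_n\to b$, boundedly and locally uniformly. Set
$$G_*=a_na_n^*+b_nb_n^*,\qquad t_*=\operatorname{tr}G_*.$$
Let $\omega_*\in\mathcal H$ be determined by $\langle\omega_*,yy^*\rangle=\Lambda(\tilde y)/n$. It is the truncated Fourier series of a positive matrix measure with four atoms and mass $O(1/n)$. All Fourier coefficients of $G_*$ and $\omega_*$ are $O(1/n)$, and
$$\langle\omega_*,G_*\rangle=\big(\Lambda(\tilde a_n)+\Lambda(\tilde b_n)\big)/n=o(1/n).$$
Our pattern is $V=M(t_*I-\omega_*)$.

*Step 2: the pattern is undetectable.* We use the second moment method [16]. Let $\theta$ be uniform and independent of $B$. The function $\rho(\theta)=\langle V,V^\theta\rangle/s^2$ has at most $2n$ Fourier coefficients, each of size $O(M^2/(n^2s^2))$. Hence
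$$\|\rho\|_\infty=o(\log n),\qquad\|\rho\|=o(n^{-1/2}\log n).$$
It follows that $\mathbb Ee^{\rho(\theta)}-1\le e^{\|\rho\|_\infty}\|\rho\|\to0$. By (14), the total variation distance between the laws of $B$ and $B'=B+V^\theta$ tends to zero. It suffices to prove the claim for $B'$.

*Step 3: a comparison.* Let $\mathbf X_0$ solve (5) for $B$, and put $G_0=\mathcal A(\mathbf X_0)$ and $t_0=\operatorname{tr}G_0$. Lemma 1 gives $\mathcal A^*(t_0I-B)\succeq0$ and $\|t_0\|^2=\langle B,G_0\rangle$. Since $G_0\succeq0$, this implies $\|G_0\|\le\|t_0\|\le\|B\|$.

Suppose that $\hat{\mathbf x}\hat{\mathbf x}^*$ solves (5) for $B'$. Apply (6) with $t=t_0+Mt_*^\theta$, for which
$$tI-B'=(t_0I-B)+M\omega_*^\theta.$$
Comparison with a positive semidefinite preimage of $G_0+MG_*^\theta$ gives
$$\begin{aligned}&\big\||\hat x|^2-t\big\|^2+2M\langle\omega_*^\theta,\hat x\hat x^*\rangle\\&\quad\le2M\langle t_0I-B,G_*^\theta\rangle+2M\langle\omega_*^\theta,G_0\rangle+2M^2\langle\omega_*,G_*\rangle.\end{aligned}\tag{13}$$
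The first two terms on the right are nonnegative. Their means over $\theta$ involve only zeroth Fourier coefficients and are $O(M\|B\|/n)$. Also, the mean over $\theta$ of
$$\int_{\mathbb R}t_0(e^{i\theta+2\pi iu/n})\,\frac{du}{1+u^2}$$
is at most $\pi\|B\|$. By Markov's inequality there is an event $\Omega_n$, of probability $1-O(M^{-1/2})$, on which those two terms are at most $M^{3/2}/n$ and this integral is at most $\sqrt M$. On $\Omega_n$ the right side of (13) is uniformly $o(M^2/n)$.

*Step 4: the limit.* Suppose that, for infinitely many $n$, some outcome in $\Omega_n$ admits such a solution $\hat x$. Let $Y_n=\tilde y$ for $y(z)=\hat x(e^{i\theta}z)/\sqrt M$. By (13), $\Lambda(Y_n)\to0$, and the $n$-periodic function
$$|Y_n|^2-|\tilde a_n|^2-|\tilde b_n|^2-M^{-1}t_0(e^{i\theta+2\pi iu/n})$$
tends to zero in $L^2([0,n],du)$. Together with the bound on the integral of $t_0$, this gives
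$$\int_{\mathbb R}\Big||Y_n|^2-|\tilde a_n|^2-|\tilde b_n|^2\Big|\,\frac{du}{1+u^2}\to0.$$
In particular $\int_{\mathbb R}|Y_n|^2(1+u^2)^{-1}du$ is bounded.

Write $Y_n=Y_n*\psi$, where $\psi$ is a fixed Schwartz function with $\hat\psi=1$ on $[-\pi,\pi]$. Cauchy–Schwarz gives $|Y_n(u)|+|Y_n'(u)|\le C(1+|u|)$. A subsequence therefore converges locally uniformly and as tempered distributions. Its limit $Y$ has spectrum in $[-\pi,\pi]$ and satisfies $|Y|^2=|a|^2+|b|^2$ and $\Lambda(Y)=0$. This contradicts Lemma 4. Hence for large $n$ no outcome in $\Omega_n$ has a solution of rank at most one. ∎

## V. Conclusion

A single determinant term turns the stable SDP for blind deconvolution with autocorrelations into an exact ML solver. Its worst-case noise tolerance is $\kappa(\Gamma)$, up to a factor of four, for every coprime pair. For well-conditioned compressible pairs of equal lengths, its white-noise threshold has order $\log N$, whereas the uncorrected program fails to be tight at every SNR.

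We have not optimized the constants, and Theorems 1 and 4 are proved only for equal lengths. Signals whose energy is spread over all entries do not lie in a fixed class $\mathcal C(A,k,\lambda)$. Theorems 1, 2 and 4 apply to them, but their white-noise threshold remains open.

## References

[1] L. Tong, G. Xu, B. Hassibi and T. Kailath, "Blind channel identification based on second-order statistics: A frequency-domain approach," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[2] O. Raz, N. Dudovich and B. Nadler, "Vectorial phase retrieval of 1-D signals," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[3] J. Flamant, K. Usevich, M. Clausel and D. Brie, "Polarimetric phase retrieval: uniqueness and algorithms," arXiv:2206.12868.

[4] K. Usevich, J. Flamant, M. Clausel and D. Brie, "On factorization of rank-one auto-correlation matrix polynomials," arXiv:2308.15106.

[5] K. Jaganathan and B. Hassibi, "Reconstruction of signals from their autocorrelation and cross-correlation vectors, with applications to phase retrieval and blind channel estimation," arXiv:1610.02620.

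[6] P. Walk, P. Jung, G. E. Pfander and B. Hassibi, "Blind deconvolution with additional autocorrelations via convex programs," arXiv:1701.04890.

[7] P. Walk and B. Hassibi, "Stable blind deconvolution over the reals from additional autocorrelations," arXiv:1710.07879.

[8] P. Yin and J. Xin, "PhaseLiftOff: an accurate and stable phase retrieval method based on difference of trace and Frobenius norms," arXiv:1406.6761.

[9] D. Cifuentes, S. Agarwal, P. A. Parrilo and R. R. Thomas, "On the local stability of semidefinite relaxations," arXiv:1710.04287.

[10] A. S. Bandeira, N. Boumal and A. Singer, "Tightness of the maximum likelihood semidefinite relaxation for angular synchronization," *Math. Program.*, vol. 163, 2017.

[11] Y. Zhong and N. Boumal, "Near-optimal bounds for phase synchronization," *SIAM J. Optim.*, vol. 28, 2018.

[12] D. Cifuentes and Z. Li, "On the exactness of non-unique game SDP over finite groups," arXiv:2611.36591.

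[13] V. Larsson and C. Olsson, "Convex low rank approximation," *Int. J. Comput. Vis.*, vol. 120, 2016.

[14] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, vol. 93, 1959.

[15] D. J. Newman, "A simple proof of Wiener's $1/f$ theorem," *Proc. Amer. Math. Soc.*, vol. 48, 1975.

[16] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix A: A Uniform Wiener Lemma

We prove Lemma 3 by adapting Newman's argument [15], in which the support of a power grows only polynomially. Write $H=H[x,x]$, where
$$H[u,v]y=P(y\,v^*u+u\,y^*v)+iu\operatorname{Im}\langle y,v\rangle.$$
This is real-bilinear in $(u,v)$, and $\|H[u,v]\|_{\rm op}\le3\|u\|_1\|v\|_1$. By (10), the map $Q=I-H/(3A^2)$ has $\|Q\|_{\rm op}\le1-\mu$ with $\mu=\lambda/(3A^2)$.

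Let $x'$ consist of the $k$ largest entries of $x$, with time indices $\xi_1,\dots,\xi_k$. Expand
$$Q=Q'+\sum_pQ_p,\qquad Q'=I-H[x',x']/(3A^2),$$
where $p$ runs over the ordered pairs of entries of $x$ that are not both in $x'$. Then
$$q:=\sum_p\|Q_p\|_{\rm op}\le\frac{2\|x-x'\|_1}{A}\le\frac\mu6,\qquad\|Q'\|_{\rm op}\le1-\mu+q.$$

If $u$ and $v$ are single entries at times $t_1$ and $t_2$, then $H[u,v]$ moves the time index $j$ only to $j+t_1-t_2$ or $t_1+t_2-j$. Consider a word in the expansion of $Q^m$ with $r$ factors of type $Q_p$, applied to a vector with a single nonzero entry, at time $j$. The result is supported at times
$$\pm j+\sum_{i=1}^r(\pm t_{1,i}\pm t_{2,i})+\sum_{l=1}^km_l\xi_l,\qquad m_l\in\mathbb Z,\quad|m_l|\le2m.$$
It thus has at most $4^{r+1}(4m+1)^k$ nonzero entries. Applying Cauchy–Schwarz to each word and summing gives
$$\|Q^m\|_{\ell^1\to\ell^1}\le2(4m+1)^{k/2}(\|Q'\|_{\rm op}+2q)^m\le2(4m+1)^{k/2}(1-\mu/2)^m.$$
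The series $H^{-1}=(3A^2)^{-1}\sum_{m\ge0}Q^m$ now gives the claim. ∎

## Appendix B: The Pattern Has No Rank-One Solution

We prove Lemma 4. Such a $Y$ would be square integrable and would vanish at all integers $j$ with $|j|\ge2$. By the sampling theorem, $Y=\gamma\,(q_1,q_2)^T$ with $\deg q_i\le2$.

The function $\gamma$ does not vanish at $\pm\frac12$ or $\pm1$. So $\Lambda(Y)=0$ gives first $q_2=\xi(4u^2-1)$ and then $q_1-\xi(u+i)=\zeta(u^2-1)$, for some $\xi,\zeta\in\mathbb C$. That is, $Y=\zeta a+\xi b$.

Evaluating $|Y|^2=|a|^2+|b|^2$ at $u=1$ gives $|\xi|=1$. The same identity then reduces to
$$(|\zeta|^2-1)(u^2-1)+2\operatorname{Re}\big(\bar\zeta\xi(u+i)\big)=0\qquad(u\in\mathbb R).$$
The quadratic coefficient gives $|\zeta|=1$. The other two coefficients then give $\bar\zeta\xi=0$, a contradiction. ∎

## Appendix C: Gaussian Inequalities

Let $E$ be white, and let $V\in\mathcal H$ be a bounded random shift independent of $E$. The law of $E+V$ has density
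$$f(E)=\mathbb E_V\exp\big((\langle E,V\rangle-\tfrac12\|V\|^2)/s^2\big)$$
with respect to that of $E$. With an independent copy $V'$ of $V$, a Gaussian integration gives
$$\mathbb E(f-1)^2=\mathbb E\exp(\langle V,V'\rangle/s^2)-1.\tag{14}$$
The total variation distance is at most the square root of (14). For deterministic $V$ and any Borel set $U$, Cauchy–Schwarz gives
$$\mathbb P(E+V\in U)^2\le e^{\|V\|^2/s^2}\,\mathbb P(E\in U).\tag{15}$$
Finally, every $1$-Lipschitz function $\varphi$ of $E$ satisfies, for $\tau>0$ [17, Thms. 3.20 and 5.6],
$$\operatorname{Var}\varphi\le s^2,\qquad\mathbb P(\varphi\le\mathbb E\varphi-\tau)\le e^{-\tau^2/(2s^2)}.\tag{16}$$
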